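\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\EL}{\mathcal{EL}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\SLO}{\mathsf{SLO}}
\newcommand{\id}{\mathit{id}}
\newcommand{\dn}{{\downarrow}}

\title{A direct proof of locality for $\EL^+$\\
with guarded and $n$-ary role inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sofronie-Stokkermans translated subsumption in $\EL^+$ and related logics into
word problems for semilattices with operators, proved the resulting axioms
local, and derived a cubic decision procedure. We obtain all three steps from
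one lemma, which reads any truth assignment satisfying the local instances as a
finite relational model. No partial algebras, embedding criterion or duality
theory are needed. Locality is proved for bounded semilattices with monotone,
zero-preserving operators, for guarded and $n$-ary composition laws, and for
arbitrary ground clauses. The time bound is cubic for a fixed set of binary
roles, as in the original proof, and polynomial for bounded arity. Inclusions
$r\circ s\sqsubseteq\id$ are covered on the algebraic side only. This
restriction is necessary: we show that they make subsumption undecidable.
\end{abstract}

\section{Introduction}

The description logic $\EL$ builds concepts by conjunction and existential
restriction, and $\EL^+$ adds inclusions between roles, such as
$r\circ s\sqsubseteq t$. Both are used for large medical ontologies, because
subsumption between concepts can be decided in polynomial time \cite{BBL,ELK}.

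The main result of Sofronie-Stokkermans \cite{SS} explains this algebraically.
It has three parts. Subsumption is a uniform word problem for semilattices with
operators \cite[Sect.~4]{SS}. The axioms of these algebras are
\emph{$\Psi$-local}: to refute a set $G$ of ground clauses, their instances
over a small set $\Psi(G)$ of terms suffice \cite[Sect.~6.2]{SS}. Finally, the
problem reduces to ground Horn clauses about a partial order, which gives cubic
time for a fixed set of binary roles \cite[Sect.~6.3]{SS}.

The original proof uses four tools:
\begin{itemize}
\item[(i)] prime filters and correspondence theory, to pass from algebras to
interpretations;
\item[(ii)] a completion of semilattices with partial operators;
\item[(iii)] a general theorem deriving locality from the embeddability of
partial algebras, adapted to non-linear clauses;
\item[(iv)] purification and a second completion, to pass from semilattices to
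partial orders.
\end{itemize}
Kikot et al.\ \cite[Sect.~4.1]{KKTWZ}, following Jackson \cite{Jackson},
replace (i) by a representation of a total algebra on its own elements. A full
proof of the non-linear form of (iii) for unary operators is given in
\cite[Sect.~3.4]{PST}. The shortest route to the whole result that we know of
thus still passes through (ii)--(iv). The completion procedures of
\cite{BBL,ELK} give tractability of $\EL^+$ directly, but their correctness
theorems concern the saturation under a particular calculus and do not state
locality.

Here we replace all of (i)--(iv) by Lemma~\ref{lem:model}. The simplification
comes from three choices.
\begin{itemize}
\item We start from the weakest object in the chain of reductions, a
\emph{propositional} model of the instances. This is a preorder on terms. We
never identify terms, so no question of congruence, linearity or
well-definedness of partial operations arises.
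\item We define relations on these terms. The same finite structure then serves
as the interpretation and, through its down-closed sets, as the algebra.
\item We treat $\id$ like any other role. Simple, composite, guarded, $n$-ary
and identity inclusions then need only one verification.
\end{itemize}
The construction is a variant of known ones. Using concepts as individuals, and
the induction in Lemma~\ref{lem:model}, come from the canonical models of
\cite{BBL,ELK}. The relation ``$w\le f(v)$'' is that of \cite{Jackson,KKTWZ},
and the operators it induces are given by the same formula as in the ideal
completion of \cite{SS}. Our contribution is to observe that this construction
works for every model of the local instances, and that the rest of the
machinery can then be dropped.

Some extensions are stated too generally in \cite{SS}. In particular,
subsumption is undecidable with inclusions $r\circ s\sqsubseteq\id$, and
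coNP-hard with interval concepts. We prove this separately from the main
argument. The applications of locality to interpolation and to $\EL^{++}$ are
not treated here.

\medskip\noindent
\emph{Structure of the paper.} Sections~\ref{sec:dl} and~\ref{sec:alg} fix the
logic and the algebras. Section~\ref{sec:loc} contains the proof and the time
bounds. The only outside result it uses is that propositional Horn
satisfiability is decidable in linear time \cite{DG}.
Section~\ref{sec:limits} examines the restrictions.

\section{Description logics: basic notions}\label{sec:dl}

Let $N_R$ be a finite set of role names. Each $r\in N_R$ has an arity
$a(r)+1\ge 2$. Concepts are built from concept names, $\bot$ and $\top$ by
$C_1\sqcap C_2$ and $\exists r.(C_1,\dots,C_{a(r)})$. We identify concepts with
ground terms: concept names are constants, and the four constructors are
written $0$, $1$, $\wedge$ and $f_r$.

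A relation $R\subseteq D^{a+1}$ induces an operator on subsets of $D$:
\[
\langle R\rangle(X_1,\dots,X_a)=
\{x \mid (x,\bar y)\in R \text{ for some } \bar y\in X_1\times\dots\times X_a\}.
\]

\begin{definition}[Interpretation]
An interpretation $\I$ consists of a set $D$, a subset $A^\I$ for each concept
name $A$, and a relation $r^\I\subseteq D^{a(r)+1}$ for each $r\in N_R$. Its
algebra is
$\Pw(\I)=(\Pw(D),\cap,\emptyset,D,\{\langle r^\I\rangle\}_{r\in N_R})$, and
$p^\I$ is the value of the ground term $p$ in this algebra. The inequality
$p\le q$ is true in $\I$ if $p^\I\subseteq q^\I$.
\end{definition}

We allow $D=\emptyset$, which has no effect on subsumption. Besides role names
we use the symbol $\id$, with $a(\id)=1$. It denotes equality unless we say
otherwise.

\begin{definition}[Role inclusion]
A role inclusion is an expression
$(r\circ(s_1,\dots,s_k)\sqsubseteq t)_{\bar c}$, where $s_i\in N_R$,
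$r,t\in N_R\cup\{\id\}$, $k=a(r)$, $a(t)=\sum_i a(s_i)$, and $\bar c$ is a
tuple of $a(t)$ concepts, the \emph{guards}. It stands for the universal
closure of
\begin{equation}\label{eq:ri}
r(x,\bar z),\quad s_i(z_i,\bar y^i)\ \text{for all } i,\quad
y_j\in c_j\ \text{for all } j \quad\rightarrow\quad t(x,\bar y),
\end{equation}
where $\bar y$ is the concatenation of $\bar y^1,\dots,\bar y^k$ and all
variables are distinct. If $t=\id$, we call it an \emph{identity inclusion}.
\end{definition}

Unguarded inclusions have all $c_j=\top$. With binary roles $k=1$, and we get
the forms $r\circ s\sqsubseteq t$ and $r\circ s\sqsubseteq\id$. An inclusion
$s\sqsubseteq t$, of any arity, is $\id\circ s\sqsubseteq t$. Longer chains
$r_1\circ\dots\circ r_l\sqsubseteq t$ are split, as usual, with auxiliary role
names.

\begin{definition}[Subsumption]
A CBox $\mathcal C=GCI\cup RI$ consists of a finite set $GCI$ of concept
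inclusions $p\sqsubseteq q$, read as $p\le q$, and a finite set $RI$ of role
inclusions. We write $C_1\sqsubseteq_{\mathcal C}C_2$ if $C_1\le C_2$ is true
in all interpretations satisfying $\mathcal C$.
\end{definition}

\section{Algebraic semantics}\label{sec:alg}

Throughout, $f_{\id}(x)$ is just another way of writing $x$. Given $RI$, let
$\K$ be the following set of Horn clauses, where tuples are compared
componentwise:
\[
\begin{array}{ll}
(\mathrm P) & x\le x;\qquad x\le y,\ y\le z\ \rightarrow\ x\le z;\\[2pt]
(\mathrm S) & 0\le x;\quad x\le 1;\quad x\wedge y\le x;\quad x\wedge y\le y;
\quad z\le x,\ z\le y\ \rightarrow\ z\le x\wedge y;\\[2pt]
(\mathrm M) & \bar x\le\bar y\ \rightarrow\ f_r(\bar x)\le f_r(\bar y);\\[2pt]
(\mathrm Z) & x_i\le 0\ \rightarrow\ f_r(\bar x)\le 0;\\[2pt]
(\mathrm R) & \bar y\le\bar c,\ z_1\le f_{s_1}(\bar y^1),\ \dots,\
z_k\le f_{s_k}(\bar y^k)\ \rightarrow\ f_r(\bar z)\le f_t(\bar y).
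\end{array}
\]
Here (M) and (Z) are taken for all $r\in N_R$ and $i\le a(r)$, and (R) for all
inclusions in $RI$. Given monotonicity, (R) is the flat form of the composition
law
\[
\bar y\le\bar c\ \rightarrow\
f_r(f_{s_1}(\bar y^1),\dots,f_{s_k}(\bar y^k))\le f_t(\bar y).
\]
Clause (Z) is the condition $f_r(0)=0$ of \cite[Sect.~4.1]{SS}.

\begin{definition}[Semilattices with operators]
$\SLO(RI)$ is the class of bounded meet-semilattices, with operators $f_r$ and
values for the constants, which satisfy (M), (Z) and (R). Its \emph{uniform
word problem} asks whether finitely many ground inequalities entail another one
in this class.
\end{definition}

Every algebra $\Pw(\I)$ satisfies (P), (S), (M) and (Z). For (R) it will be
useful to let $\id$ denote relations other than equality.

\begin{lemma}\label{lem:sound}
Let $E\subseteq D^2$. If $\I$ satisfies \eqref{eq:ri} with $\id$ read as $E$,
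then $\Pw(\I)$ satisfies {\rm(R)} with $f_{\id}$ read as $\langle E\rangle$. In
particular, if $\I$ satisfies $RI$, then $\Pw(\I)\in\SLO(RI)$.
\end{lemma}

\begin{proof}
Let the sets $\bar Y,\bar Z$ satisfy the premises of (R), and let
$x\in f_r(\bar Z)$. Choose witnesses $z_i\in Z_i$ with $r(x,\bar z)$, and then
witnesses $\bar y^i$ from $\bar Y^i$ with $s_i(z_i,\bar y^i)$. As
$y_j\in Y_j\subseteq c_j^\I$, formula \eqref{eq:ri} gives $t(x,\bar y)$. Hence
$x\in f_t(\bar Y)$.
\end{proof}

\section{Locality and complexity}\label{sec:loc}

\subsection{Locality}

Let $G$ be a finite set of ground clauses with atoms $p\le q$. They need not be
Horn. Equations can be replaced by pairs of inequalities without changing the
terms that occur.

\begin{definition}[Local instances]
Let $S$ consist of $0$, $1$ and all subterms of $G$ and of the guards. Let
$T=\Psi(G)$ be the least set containing $S$ such that, for each inclusion in
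$RI$,
\begin{equation}\tag{$\Psi$}
f_{s_1}(\bar u^1),\dots,f_{s_k}(\bar u^k)\in T
\quad\text{implies}\quad f_t(\bar u^1,\dots,\bar u^k)\in T.
\end{equation}
$\K[T]$ is the set of ground instances of $\K$ in which both sides of every
atom belong to $T$.
\end{definition}

This is the closure rule of \cite[Sects.~6.2 and 6.4]{SS}. Every added term has
its arguments in $S$, so $T$ is finite and closed under subterms.

We regard the atoms $p\le q$, for $p,q\in T$, as propositional variables. A
truth assignment is then a binary relation $\preceq$ on $T$. Suppose that it
satisfies $\K[T]$, so that by (P) it is a preorder. Put
\[
D=\{w\in T\mid w\not\preceq 0\},\qquad \dn p=\{w\in D\mid w\preceq p\},
\]
and, for $r\in N_R\cup\{\id\}$,
\[
R_r=\{(w,\bar v)\in D^{a(r)+1}\mid f_r(\bar v)\in T \text{ and }
w\preceq f_r(\bar v)\}.
\]
Thus $R_{\id}$ is the restriction of $\preceq$ to $D$. Let $\I$ have domain
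$D$, with $r^\I=R_r$ for role names and $A^\I=\dn A$ for concept names in $T$.
Other concept names are interpreted as $\emptyset$.

\begin{lemma}\label{lem:model}
The interpretation $\I$ has the following properties.
\begin{itemize}
\item[(a)] $p^\I=\dn p$ for all $p\in T$.
\item[(b)] $p^\I\subseteq q^\I$ if and only if $p\preceq q$, for all
$p,q\in T$.
\item[(c)] $\I$ satisfies every inclusion in $RI$ with $\id$ read as $R_{\id}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use induction on $p$. For concept names and $0$ the claim holds by
definition. For $1$ and for meets it follows from (S) and transitivity. Let
$p=f_r(\bar q)$. If $w\in p^\I$, then $(w,\bar v)\in R_r$ for some
$\bar v\preceq\bar q$, so $w\preceq f_r(\bar v)\preceq p$ by (M). Conversely,
let $w\in\dn p$. Each $q_i$ lies in $D$, since otherwise (Z) would give
$w\preceq p\preceq 0$. Hence $(w,\bar q)\in R_r$ and $q_i\in\dn q_i=q_i^\I$, so
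$w\in p^\I$.

(b) If $p\preceq q$, then $\dn p\subseteq\dn q$. If $\dn p\subseteq\dn q$, then
either $p\in D$, and so $p\in\dn q$, or $p\preceq 0\preceq q$.

(c) Let $(w,\bar v)\in R_r$, $(v_i,\bar u^i)\in R_{s_i}$ for all $i$, and
$u_j\in c_j^\I$ for all $j$. The terms $f_r(\bar v)$ and $f_{s_i}(\bar u^i)$
are in $T$, and by $(\Psi)$ so is $f_t(\bar u)$. The instance of (R) at
$\bar z=\bar v$, $\bar y=\bar u$ is therefore in $\K[T]$. Its premises hold, by
(a) and the definition of $R_{s_i}$. Thus
$w\preceq f_r(\bar v)\preceq f_t(\bar u)$, that is, $(w,\bar u)\in R_t$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $RI$ be a finite set of role inclusions, $G$ a finite set of ground
clauses, and $T=\Psi(G)$. The following are equivalent:
\begin{itemize}
\item[(1)] $G$ is true in some algebra in $\SLO(RI)$.
\item[(2)] $\K[T]\cup G$ is propositionally satisfiable.
\end{itemize}
If $RI$ contains no identity inclusion, they are also equivalent to:
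\begin{itemize}
\item[(3)] $G$ is true in some interpretation satisfying $RI$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sound} gives (3)$\Rightarrow$(1). For (1)$\Rightarrow$(2), give
each atom its truth value in the algebra. Now let $\preceq$ satisfy
$\K[T]\cup G$, and build $\I$ as above. By Lemma~\ref{lem:model}(b), $G$ is
true in $\I$.

(2)$\Rightarrow$(3). Here $\id$ occurs only in premises of \eqref{eq:ri}. Since
$R_{\id}$ contains equality, $\I$ satisfies $RI$ by Lemma~\ref{lem:model}(c).

(2)$\Rightarrow$(1). By transitivity, every $A^\I$ and every value of an
operator $\langle R_r\rangle$ is down-closed in $(D,\preceq)$. So the
down-closed sets form a subalgebra of $\Pw(\I)$, which satisfies $G$, (M) and
(Z). On these sets $\langle R_{\id}\rangle$ is the identity map. Hence (R)
holds as well, by Lemmas~\ref{lem:model}(c) and~\ref{lem:sound}.
\end{proof}

The equivalence of (1) and (2) contains $\Psi$-locality over the theory of
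bounded semilattices. Indeed, a semilattice with partial operators in which the
terms of $T$ are defined, and which satisfies $G$ and the local instances of
(M), (Z) and (R), yields a truth assignment as in (2). It also contains the
reduction to partial orders, since replacing terms by fresh constants only
renames the propositional variables. Congruence axioms may be added or omitted,
as they hold in every algebra.

Taking $G=GCI\cup\{C_1\not\le C_2\}$ gives the result on subsumption.

\begin{corollary}\label{cor:sub}
Let $\mathcal C=GCI\cup RI$ be a CBox without identity inclusions, and let
$G=GCI\cup\{C_1\not\le C_2\}$. The following are equivalent:
\begin{itemize}
\item[(1)] $C_1\sqsubseteq_{\mathcal C}C_2$.
\item[(2)] $GCI$ entails $C_1\le C_2$ in $\SLO(RI)$.
\item[(3)] The propositional Horn formula $\K[\Psi(G)]\cup G$ is unsatisfiable.
\end{itemize}
\end{corollary}

\begin{example}
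Take $r\circ s\sqsubseteq t$, $A\sqsubseteq\exists r.B$ and
$B\sqsubseteq\exists s.C$, and ask whether $A\sqsubseteq\exists t.B$. The
closure adds one term, $f_t(C)$. Omitting the trivial guard, the only instance
of (R) is $B\le f_s(C)\rightarrow f_r(B)\le f_t(C)$. The preorder with bounds
$0,1$ generated by $A\preceq f_r(B)\preceq f_t(C)$ and $B\preceq f_s(C)$
satisfies $\K[T]\cup G$. In $\I$, the only $t$-successor of $A$ is $C$, and
$C\notin B^\I$. So the subsumption fails.
\end{example}

\subsection{Complexity}

Let $n$ be the size of the input, including $RI$, where each occurrence of a
role counts with its arity. Role names that do not occur in the input are
discarded.

\begin{theorem}\label{thm:time}
The uniform word problem for $\SLO(RI)$, and subsumption for CBoxes without
identity inclusions, are decidable
\begin{itemize}
\item[(a)] in time $O(n^3)$ if $N_R$ is fixed and $k=1$ in all role inclusions,
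in particular for a fixed set of binary roles;
\item[(b)] in polynomial time if the arities are bounded, with $N_R$ part of
the input;
\item[(c)] in time $O(n^3)$ if $RI=\emptyset$, for any number of roles of any
arities.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to test $\K[T]\cup G$, where $G$ consists
of unit clauses. Transitivity has $|T|^3$ instances. In every other clause of
$\K$ all variables occur in the conclusion, so it has at most $|T|^2$
instances. As $\K$ has $O(n)$ atoms, we obtain a Horn formula of size
$O(|T|^3+n|T|^2)$. Once the terms are numbered and tabulated, it can be written
down within this bound by running through the possible conclusions. It is then
tested in linear time \cite{DG}.

We have $|S|=O(n)$. In case (a), rule $(\Psi)$ only changes the head symbol of
a term, so $|T|\le(|N_R|+1)|S|$. In case (b), $|T|\le|S|+|N_R|\,|S|^a$, where
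$a=\max_r a(r)$. In case (c), $T=S$. In each case, applying $(\Psi)$
exhaustively computes $T$ within the stated time.
\end{proof}

The assumption that $N_R$ is fixed is not in the statement of the cubic bound
in \cite[Sect.~6.3]{SS}, but it is made explicitly in its proof. Without it,
our count for binary roles gives $O(|N_R|^3n^3)$.

\subsection{Roles defined by existential restriction}

The role constructor of \cite[Sect.~4.5]{SS} fits into the same model. A
definition $s=\exists r.(i,c)$, with $a(s)=a(r)-1$, requires
\[
s^\I=\{(x,\bar y)\mid (x,\bar y[z])\in r^\I\text{ for some } z\in c^\I\},
\]
where $\bar y[z]$ is $\bar y$ with $z$ inserted at position $i$. We allow $RI$
to contain at most one such definition for each role name $s$. For each of them
we add $f_s(\bar x)=f_r(\bar x[c])$, as two inequalities, to $\K$ and to the
axioms of $\SLO(RI)$. We put the subterms of $c$ into $S$, and also close $T$
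under the rules
\[
f_s(\bar v)\in T\ \Rightarrow\ f_r(\bar v[c])\in T,\qquad
f_r(\bar v[u])\in T\ \Rightarrow\ f_s(\bar v)\in T.
\]

\begin{theorem}
With these additions, Theorem~\ref{thm:main}, Corollary~\ref{cor:sub} and
Theorem~\ref{thm:time}(a),(b) hold in the presence of role definitions.
\end{theorem}

\begin{proof}
If an interpretation satisfies a definition, its algebra satisfies the new
equation. So we only have to check that the interpretation of
Lemma~\ref{lem:model} satisfies the definition. If $(w,\bar v)\in R_s$, then
$w\preceq f_s(\bar v)\preceq f_r(\bar v[c])$. By (Z) we have $c\in D$, so
$c\in c^\I$ is a witness. Conversely, if $(w,\bar v[u])\in R_r$ and
$u\in c^\I$, then
$w\preceq f_r(\bar v[u])\preceq f_r(\bar v[c])\preceq f_s(\bar v)$, all these
terms being in $T$.

The new terms have their arguments in $S$, which gives bound (b). In case (a),
each arises from a term of $S$ by changing the head, deleting arguments and
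inserting some of the at most $|N_R|$ concepts $c$. Hence $|T|=O(n)$.
\end{proof}

\section{Limits of the result}\label{sec:limits}

Nothing in this section is needed for the proofs above.

\subsection{Extensions which are not tractable}

Identity inclusions are admitted in the algebraic characterization of
subsumption in \cite[Sect.~4.2]{SS}. A variant of \cite[Example~1]{KKTWZ} shows
that it fails for them.

\begin{example}
The inclusion $r\circ s\sqsubseteq\id$ entails
$A\sqcap\exists r.\exists s.\top\sqsubseteq\exists r.\exists s.A$. On the chain
$0<A<1$, let $f_s$ be the identity, $f_r(1)=A$ and $f_r(A)=f_r(0)=0$. Then
$f_r(f_s(x))\le x$ for all $x$, but
$A\wedge f_r(f_s(1))=A\not\le 0=f_r(f_s(A))$.
\end{example}

Part (a) of the next theorem shows that no other algorithm can replace the
algebraic one. Reductions from word problems were used for role-value maps in
\cite{Schmidt,Baader}. Part (c) concerns the numerical sort of
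\cite[Sects.~4.4 and 6.4]{SS}, and uses the known fact that non-convex concrete
domains simulate disjunction \cite{BBL}.

\begin{theorem}
\begin{itemize}
\item[(a)] There is a fixed CBox with binary roles and unguarded inclusions
$r\circ s\sqsubseteq t$ and $r\circ s\sqsubseteq\id$ for which subsumption is
undecidable.
\item[(b)] With unbounded arities, subsumption is PSPACE-hard, even without
guards and identity inclusions.
\item[(c)] If roles may take values in $\mathbb R$, and closed intervals are
allowed as concepts of that sort, subsumption is coNP-hard, even without role
inclusions.
\end{itemize}
\end{theorem}

\begin{proof}
(a) There is a finitely presented group $\Gamma$ with undecidable word problem
\cite{Novikov,Boone}. Adding letters for inverses, present it as a monoid by
finitely many relations $w=1$, with all relators $w$ of length at least two.
Take a role $r_u$ for each word $u$ that is a letter or a non-empty proper
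prefix of a relator. For letters $b$ and non-empty words $u$, the CBox contains
\[
\begin{array}{ll}
\top\sqsubseteq\exists r_b.\top, & \\
r_u\circ r_b\sqsubseteq r_{ub} & \text{if $ub$ is a proper prefix of a relator},\\
r_u\circ r_b\sqsubseteq\id & \text{if $ub$ is a relator}.
\end{array}
\]
In any model, the composition of the relations $r_b^\I$ along a relator is
total and contained in equality, so it is equality. Thus $b\mapsto r_b^\I$
extends to a homomorphism from $\Gamma$ to the monoid of binary relations. If
$b_1\cdots b_l=1$ in $\Gamma$, the CBox therefore entails
$\exists r_{b_1}\dots\exists r_{b_l}.A\sqsubseteq A$. Otherwise this inclusion
fails at the element $1$ of the model with domain $\Gamma$,
$r_u^\I=\{(g,gu)\mid g\in\Gamma\}$ and $A^\I=\{b_1\cdots b_l\}$.

(b) It is PSPACE-complete to decide whether $k$ deterministic finite automata
accept a common word, $k$ being part of the input \cite{Kozen}. Make their
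state sets disjoint and use the states as concept names. Take
$q\sqsubseteq\exists s_b.q'$ for each transition from $q$ to $q'$ on the letter
$b$, $q\sqsubseteq F$ for each final state $q$, and
$r\circ(s_b,\dots,s_b)\sqsubseteq r$ for each letter $b$, where $a(r)=k$. Let
$\bar q$ be the tuple of initial states. If there is a common word, following
it letter by letter shows that the CBox entails
$\exists r.\bar q\sqsubseteq\exists r.(F,\dots,F)$. If there is none, let $D$
be the set of states, $q^\I=\{q\}$, $F^\I$ the set of final states, and
$s_b^\I$ the set of $b$-transitions. Let $r^\I=D\times Q$, where $Q$ is the set
of tuples reachable from $\bar q$ in the product automaton. In this model the
left side is $D$ and the right side is empty.

(c) Let $\varphi$ be a propositional formula in disjunctive normal form.
Translate $x_i$ as $\exists r_i.[1,2]$ and $\neg x_i$ as $\exists r_i.[0,1]$.
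Take $\top\sqsubseteq\exists r_i.[0,2]$ for all $i$, and $C\sqsubseteq A$ for
the translation $C$ of each disjunct. Every individual satisfies one of the two
translations for each $i$, so $\top\sqsubseteq A$ follows if $\varphi$ is
valid. A falsifying assignment gives a model with one individual and
$A^\I=\emptyset$: let its only $r_i$-value be $2$ if $x_i$ is true, and $0$
otherwise.
\end{proof}

\subsection{Two variants of the axioms}

\emph{Omitting zero preservation.} The condition $f_r(0)=0$ is part of the
definition of the algebras in \cite[Sect.~4.1]{SS}, but is not repeated in the
locality statements. It cannot simply be dropped. With
$r\circ s\sqsubseteq t$, the literal $f_r(0)\not\le f_t(A)$ is unsatisfiable
even without (Z), because $f_r(0)\le f_r(f_s(A))\le f_t(A)$. Yet $T$ contains
no $f_s$-term, so (R) has no local instance. For binary roles, locality without
(Z) is restored by putting all terms $f_r(0)$ into $S$. In the proof, take
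$D=T$ and evaluate terms in the non-empty down-closed sets, with least element
$\dn 0$. These sets are closed under the operators because $(0,0)\in R_r$. The
only use of (Z) in Lemma~\ref{lem:model}, to show $q_i\in D$, disappears.

\medskip\noindent
\emph{Repeating a variable.} The law $f(g_1(x),\dots,g_k(x))\le x$ is also
listed in \cite[Sect.~6.4]{SS}, with a closure that adds no terms for it. The
case $k=1$ is covered by Theorem~\ref{thm:main}. For $k=2$ the law is not local
with this closure. Together with monotonicity it refutes
\[
A\le C,\qquad B\le C,\qquad f(g_1(A),g_2(B))\not\le C.
\]
However, $g_1$ and $g_2$ have no common argument here, so its flat form has no
local instance. The remaining instances and the three literals are satisfied in
$\Pw(\{1,2,3\})$ by $A=\{1\}$, $B=\{2\}$ and $C=\{1,2\}$, with the three
operator terms equal to the top element.

\section{Conclusions}

A propositional model of the local instances already carries the relations of a
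countermodel. This one fact gives $\Psi$-locality, the reduction to Horn
clauses about an order and, in the absence of identity inclusions, the
algebraic characterization of subsumption. The cubic bound for a fixed set of
binary roles then follows by counting instances. The proof also locates the
difference between the two semantics. The model interprets $\id$ by a preorder.
Down-closed sets cannot distinguish this preorder from equality, whereas
arbitrary sets can.

\begin{thebibliography}{99}
\bibitem{Baader} F.~Baader. Restricted role-value-maps in a description logic
with existential restrictions and terminological cycles. In \emph{Proc.\ DL
2003}, CEUR Workshop Proceedings 81, 2003.

\bibitem{BBL} F.~Baader, S.~Brandt, C.~Lutz. Pushing the $\EL$ envelope. In
\emph{Proc.\ IJCAI 2005}, 364--369.

\bibitem{Boone} W.\,W.~Boone. The word problem. \emph{Annals of Mathematics}
70 (1959), 207--265.

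\bibitem{DG} W.\,F.~Dowling, J.\,H.~Gallier. Linear-time algorithms for testing
the satisfiability of propositional Horn formulae. \emph{Journal of Logic
Programming} 1 (1984), 267--284.

\bibitem{Jackson} M.~Jackson. Semilattices with closure. \emph{Algebra
Universalis} 52 (2004), 1--37.

\bibitem{ELK} Y.~Kazakov, M.~Kr\"otzsch, F.~Siman\v{c}\'{\i}k. The incredible
ELK: from polynomial procedures to efficient reasoning with $\EL$ ontologies.
\emph{Journal of Automated Reasoning} 53 (2014), 1--61.

\bibitem{KKTWZ} S.~Kikot, A.~Kurucz, Y.~Tanaka, F.~Wolter, M.~Zakharyaschev.
Kripke completeness of strictly positive modal logics over meet-semilattices
with operators. \emph{Journal of Symbolic Logic} 84 (2019), 533--588.
arXiv:1708.03403.

\bibitem{Kozen} D.~Kozen. Lower bounds for natural proof systems. In
\emph{Proc.\ FOCS 1977}, 254--266.

\bibitem{Novikov} P.\,S.~Novikov. On the algorithmic unsolvability of the word
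problem in group theory. \emph{Trudy Mat.\ Inst.\ Steklov} 44 (1955).

\bibitem{PST} D.~Peuter, V.~Sofronie-Stokkermans, S.~Thunert. On
$P$-interpolation in local theory extensions and applications to the study of
interpolation in the description logics $\EL$, $\EL^+$. arXiv:2307.08843, 2023.

\bibitem{Schmidt} M.~Schmidt-Schau\ss. Subsumption in KL-ONE is undecidable.
SEKI Report SR-88-14, Universit\"at Kaiserslautern, 1988.

\bibitem{SS} V.~Sofronie-Stokkermans. Locality and applications to subsumption
testing and interpolation in $\EL$ and some of its extensions.
arXiv:1311.2973, 2013.
\end{thebibliography}

\end{document}
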